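\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\hh}{^{\mathsf H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ks}{\mathcal K_\sigma}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}

\title{\LARGE \bf The Bellman Error Gradient Flow from Unstable Gains: For Generic Plants, Almost Every Complex Gain Converges to a Riccati Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous-time Bellman error of Gie{\ss}ler, Malan and Hohmann is finite and nonnegative for almost every feedback gain, stabilizing or not. We ask where its gradient flow goes from an unstable gain. Assume that the plant is controllable and detectable and that the optimal closed-loop poles are distinct. We prove that, from almost every \emph{complex} initial gain, the flow exists for all time and converges exponentially to the gain of a Hermitian solution of the Riccati equation. The limit has as many unstable poles as the initial gain, and one classical rank-one update per unstable pole turns it into the optimal gain. The main obstacle is a set of resonant gains, where the vector field is singular and which can be approached with bounded error. For \emph{real} gains the conclusion fails for an open and dense set of plants with at least two states and a positive definite state weight. If no optimal pole is real, an open set of trajectories keeps its error bounded away from zero. Otherwise, generically, an open set of trajectories hits a resonant gain in finite time.
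\end{abstract}

\section{Introduction}
Methods that solve the Linear Quadratic Regulator (LQR) problem by updating a feedback gain usually start from a stabilizing gain. This is true of policy iteration \cite{kleinman} and of policy gradient methods \cite{fazel,bu}. For the LQR cost the restriction is unavoidable, since the cost of an unstable gain is infinite.

Gie{\ss}ler, Malan and Hohmann \cite{gmh} proposed a different objective, the Bellman error $e_K$. It evaluates a gain $K$ by a Lyapunov equation and takes the negative trace of the resulting residual in the continuous-time algebraic Riccati equation (CARE). They analyze its gradient flow on the stabilizing gains. They also observe that $e_K$ stays finite and nonnegative on a much larger set, which contains unstable gains \cite[Lemma 3, Remark 3]{gmh}. This raises the question studied here: \emph{does the flow still solve the CARE when the initial gain is unstable?}

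\subsubsection*{Literature review}
The convergence theory for gradient flows of the LQR cost is confined to the stability region \cite{bu,cjs,sontag}. Known ways to dispense with a stabilizing initial gain include changing the discount factor \cite{perdomo}, changing the horizon \cite{wu}, and iterating on the value matrix \cite{bian}. The non-stabilizing solutions of the CARE are classified in \cite{willems,lr}. You, Molu and Abraham \cite{you} report experiments in which minimizing a Bellman residual over value functions leads to such solutions. We know of no convergence theorem for the flow of \cite{gmh} outside the stability region.

Smooth gradient methods almost surely avoid strict saddles \cite{lee}, and there is a version for proximal methods on weakly convex functions \cite{dd}. These results do not cover our flow, whose vector field has singularities in the closure of its sublevel sets. Descent toward singularities of rational functions is studied in \cite{mcc}, and singular critical points on low-rank matrix manifolds are treated by rescaling in \cite{hou}. The closest precedent for our finite-time result is due to Liu \cite{liu}. There, the gradient flow of the LQR cost with a singular initial covariance hits the stability boundary in finite time. The collisions found here take place away from that boundary.

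Two general ideas are borrowed. Rotating a complex perturbation to find a descent direction goes back to the d'Alembert--Argand proof of the fundamental theorem of algebra. Comparing two trajectories to obtain a Lipschitz graph is the cone method of invariant manifold theory \cite{mps}.

\subsubsection*{Contributions}
For controllable and detectable plants with any number of inputs, we prove the following.
\begin{enumerate}
\item Over complex gains, every stationary point with $e_K>0$ is a strict saddle (Theorem~\ref{th:saddle}).
\item If the optimal poles are distinct, then from almost every complex gain the flow exists for all time and converges exponentially to the gain of a CARE solution. The number of unstable poles is conserved (Theorem~\ref{th:main}). This is the main result.
\item Over real gains, with $n\ge2$ states and $Q\succ0$, an open and dense set of plants has an open set of initial gains from which the flow fails. If an optimal pole is real, the flow generically ceases to exist in finite time on such a set (Theorem~\ref{th:real}).
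\end{enumerate}

\subsubsection*{Paper Organization}
Notation and background follow below. Section~\ref{sec:2} extends the Bellman error to complex gains and studies its singular set. Section~\ref{sec:3} proves the three theorems. Section~\ref{sec:4} gives two exact examples, and Section~\ref{sec:5} concludes.

\subsubsection*{Notation}
We write $X\hh$ for the conjugate transpose and $\|X\|_F$ for the Frobenius norm. Spaces of complex or Hermitian matrices are regarded as real vector spaces, and dimensions are real. The adjoint of a linear map is marked by $\dagger$. ``Null'' and ``almost every'' refer to Lebesgue measure on $\mathbb C^{m\times n}$, which has dimension $d=2mn$. A \emph{mirror pair} of a matrix is a pair of eigenvalues $\lambda,-\bar\lambda$, possibly equal. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Preliminaries}
\subsubsection{Mathematical Preliminaries}
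The map $X\mapsto F\hh X+XF$ on Hermitian matrices is invertible if and only if $F$ has no mirror pair.

If $f$ is real analytic on an analytic Riemannian manifold and equals $f_0$ on a compact set, then
\begin{align}
|f-f_0|^{\vartheta}\le c\,\|\operatorname{grad}f\| \label{eq:loj}
\end{align}
near that set for some $\vartheta\in(0,1)$. This is the {\L}ojasiewicz inequality \cite{loj}, made uniform by a finite cover.

A semialgebraic family of nonempty sets has a semialgebraic selection. The common domain of finitely many semialgebraic maps splits into finitely many connected $C^1$ manifolds on which these maps are $C^1$ \cite[Ch.~6, 7]{vdd}.

\subsubsection{Linear Quadratic Regulator}
Consider $\dot x=Ax+Bu$ with real $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and real weights $Q\succeq0$, $R\succ0$. Put $A_K=A-BK$, $S=BR^{-1}B\hh$ and
\begin{align*}
M(P)=A\hh P+PA-PSP+Q .
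\end{align*}
If $P$ is Hermitian and $M(P)=0$, we call $R^{-1}B\hh P$ a \emph{Riccati gain}. The poles of a gain $K$ are the eigenvalues of $A_K$.

We use the following classical facts \cite{willems,lr}. Let $(A,B)$ be controllable and $(A,\sqrt Q)$ detectable. Then exactly one Riccati gain $K^\star=R^{-1}B\hh P^\star$ is stabilizing, and it is real. Its poles $\lambda_1,\dots,\lambda_n$ are the \emph{optimal poles}. The eigenvalues of
\begin{align*}
\mathcal H=\begin{bmatrix}A&-S\\-Q&-A\hh\end{bmatrix}
\end{align*}
are the $\lambda_i$ and the $-\bar\lambda_i$. If the $\lambda_i$ are distinct, there are exactly $2^n$ Riccati gains, one for each way of replacing a subset of the poles $\lambda_i$ by $-\bar\lambda_i$.

\section{Problem Formulation and Analytic Properties}
\label{sec:2}
\begin{assumption}\label{as:1}
The pair $(A,B)$ is controllable and $(A,\sqrt Q)$ is detectable.
\end{assumption}
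\begin{assumption}\label{as:2}
The optimal poles are distinct.
\end{assumption}

Both assumptions are in force unless stated otherwise. For fixed $Q\succ0$ and $R$, they hold outside a proper algebraic set of pairs $(A,B)$. Indeed, controllability is generic, and the discriminant of the characteristic polynomial of $\mathcal H$ is nonzero at $A=-\diag(1,\dots,n)$, $B=0$.

\begin{definition}[Bellman error]
Let $\Ks$ be the set of $K\in\mathbb C^{m\times n}$ for which $A_K$ has no mirror pair. For $K\in\Ks$, let $P_K$ be the Hermitian solution of
\begin{align}
G(K,P):=A_K\hh P+PA_K+Q+K\hh RK=0, \label{eq:G}
\end{align}
and set $e_K=-\tr M(P_K)$.
\end{definition}

The complement of $\Ks$ is the zero set of a real polynomial that does not vanish at $K^\star$, so it is null. For $\beta>0$ we study the Frobenius gradient flow
\begin{align}
\dot K=-\beta\,\nabla_K e_K,\qquad K(0)=K_0\in\Ks, \label{eq:flow}
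\end{align}
on its maximal interval of existence $[0,T)$. Since $e_{\bar K}=e_K$, real gains stay real, and on them \eqref{eq:flow} is the flow of \cite{gmh}.

In all proofs we replace $(B,K)$ by $(BR^{-1/2},R^{1/2}K)$, so that the input weight is $I_m$. The original weight survives only in $\Gamma=\beta R$. We equip gains with the inner product $\langle V,V'\rangle=\re\tr(V\hh\Gamma^{-1}V')$ and Hermitian matrices with the trace inner product. The symbols $\|\cdot\|$ and $\nabla$ refer to these inner products, and \eqref{eq:flow} becomes $\dot K=-\nabla e_K$.

For a pair $\eta=(K,P)$ with $P$ Hermitian, write
\begin{align*}
E&=K-B\hh P, & \tilde A&=A-SP=A_K+BE,\\
\cL_KX&=A_K\hh X+XA_K, & \cL_K^\dagger Y&=A_KY+YA_K\hh .
\end{align*}
Completing the square as in \cite[Lemma 3]{gmh} gives
\begin{align}
G(K,P)=M(P)+E\hh E. \label{eq:square}
\end{align}
Let $\cV=\{\eta:G(\eta)=0\}$. On $\cV$ we have $e:=-\tr M(P)=\|E\|_F^2$. The set $\cV$ contains the graph of $K\mapsto P_K$. Its other points lie over the \emph{resonant gains}, which form the sets
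\begin{align*}
\Sigma_\nu=\{K:\ &(K,P)\in\cV\text{ for some }P,\\
&\dim\ker\cL_K=\nu\},\qquad \nu\ge1 .
\end{align*}

\begin{remark}
The proof of \cite[Lemma 4]{gmh} asserts that \eqref{eq:G} has no solution outside $\Ks$. Resonant gains are exceptions, and the proof of Theorem~\ref{th:real} constructs some.
\end{remark}

\subsection{Analytic Properties Outside the Stability Region}
\begin{lemma}\label{lem:compact}
For $(K,P)\in\cV$, neither $A_K$ nor $\tilde A$ has an eigenvalue on the imaginary axis. Every sublevel set of $e$ in $\cV$ is compact.
\end{lemma}
\begin{proof}
If $A_Kv=i\omega v$, then \eqref{eq:G} gives $Qv=0$ and $Kv=0$. Hence $Av=i\omega v$, and $v=0$ by detectability. The same argument applies to $\tilde A$, because \eqref{eq:square} yields $\tilde A\hh P+P\tilde A+Q+PSP+E\hh E=0$.

By controllability, choose $K_\pm$ such that $\pm A_{K_\pm}$ is Hurwitz. Define $P_\pm$ by $G(K_\pm,P_\pm)=-\alpha I_n$. If $(K,P)\in\cV$ and $e\le\alpha$, then \eqref{eq:square} gives $G(K_\pm,P)\succeq M(P)\succeq-\alpha I_n$. Thus $\cL_{K_\pm}(P-P_\pm)\succeq0$, so $P_-\preceq P\preceq P_+$. Then $K=E+B\hh P$ is bounded as well, and the sublevel set is closed.
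\end{proof}

The differential of $G$ and its adjoint are
\begin{align*}
DG_\eta(V,X)&=\cL_KX+E\hh V+V\hh E,\\
DG_\eta^\dagger Y&=(2\Gamma EY,\ \cL_K^\dagger Y).
\end{align*}
We write $\cT_\eta=\ker DG_\eta$, also for $\eta\notin\cV$.

\begin{lemma}\label{lem:inj}
Let $(K,P)\in\cV$ and let $X,Y$ be Hermitian.
\begin{enumerate}
\item[(a)] If $\cL_KX=0$ and $B\hh X=0$, then $X=0$.
\item[(b)] If $\cL_K^\dagger Y=0$ and $EY=0$, then $Y=0$.
\end{enumerate}
In particular, $\cV$ is a real analytic manifold of dimension $d$ with tangent spaces $\cT_\eta$.
\end{lemma}
\begin{proof}
(a) The range of $X$ is $A_K\hh$-invariant and lies in $\ker B\hh$. It is trivial by controllability.

(b) Suppose $Y\ne0$, and write $Y=UY_0U\hh$ with $U$ of full column rank and $Y_0$ invertible. The range of $Y$ is $A_K$-invariant, so $A_KU=UA_0$ with $A_0Y_0+Y_0A_0\hh=0$. Thus $A_0$ is similar to $-A_0\hh$. Since $EU=0$, there are nonzero $u,v\in\ker E$ with $\tilde Au=\lambda u$ and $\tilde Av=-\bar\lambda v$.

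By \eqref{eq:square}, $M(P)$ annihilates $u$ and $v$. Hence $\hat u=(u,Pu)$ and $\hat v=(v,Pv)$ are eigenvectors of $\mathcal H$ for $\lambda$ and $-\bar\lambda$. With $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, the matrix $J\mathcal H$ is Hermitian, so $\hat v\hh J$ is a left eigenvector for $\lambda$. But $\hat v\hh J\hat u=0$, so $\lambda$ is not simple. This contradicts Assumption~\ref{as:2}.

Part (b) says that $DG_\eta$ is surjective, which gives the last claim.
\end{proof}

The next lemma shows that the points over resonant gains have codimension at least two in $\cV$. Here it matters that the gains are complex.

\begin{lemma}\label{lem:codim}
Each $\Sigma_\nu$ is a finite union of $C^1$ manifolds of dimension at most $d-\nu-2$.
\end{lemma}
\begin{proof}
The set $\Sigma_\nu$ is semialgebraic. Split it into finitely many $C^1$ manifolds carrying $C^1$ maps $P(K)$ and $\lambda(K)$ such that $(K,P(K))\in\cV$, and such that $\lambda$ and $\mu=-\bar\lambda$ are eigenvalues of $A_K$ with constant algebraic multiplicities $n_\lambda,n_\mu$. By Lemma~\ref{lem:compact}, $\lambda\ne\mu$. Let $V$ be tangent to one of these manifolds at $K$.

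Differentiating $G=0$ and pairing with $Y\in\ker\cL_K^\dagger$ gives $\re\tr(V\hh EY)=0$. By Lemma~\ref{lem:inj}(b), the matrices $EY$ form a space of dimension $\nu$.

Let $\Pi_\lambda,\Pi_\mu$ be the spectral projectors of $A_K$. Then $n_\lambda\,d\lambda(V)=-\tr(\Pi_\lambda BV)$, and likewise for $\mu$. Since $d\bar\lambda+d\mu=0$, every $z\in\mathbb C$ satisfies
\begin{align*}
\re\tr(V\hh B\hh\Omega_z)=0,\qquad
\Omega_z=\frac{z}{n_\lambda}\Pi_\lambda\hh+\frac{\bar z}{n_\mu}\Pi_\mu\hh .
\end{align*}
We obtain $\nu+2$ independent constraints on $V$ once we exclude $B\hh\Omega_z=EY$ with $z\ne0$ and $Y\in\ker\cL_K^\dagger$.

Suppose this equation holds. Choose state coordinates with $A_K=\diag(A_1,A_2,A_3)$, where $A_1$ and $A_2$ belong to $\lambda$ and $\mu$. Only the blocks $Y_{12}$, $Y_{21}=Y_{12}\hh$ and $Y_{33}$ of $Y$ can be nonzero. The equation reads
\begin{align*}
\tfrac{z}{n_\lambda}B_1\hh=E_2Y_{21},\quad \tfrac{\bar z}{n_\mu}B_2\hh=E_1Y_{12},\quad 0=E_3Y_{33},
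\end{align*}
so we may take $Y_{33}=0$. As $A_1Y_{12}+Y_{12}A_2\hh=0$, the kernel of $Y_{12}$ is $A_2\hh$-invariant. It lies in $\ker B_2\hh$, so it is trivial by controllability. The same holds for $Y_{21}$. Hence $n_\lambda=n_\mu$ and $Y_{12}$ is invertible.

Let $X$ have the blocks $X_{21}=X_{12}\hh=(\bar z/n_\mu)Y_{12}^{-1}$ and zeros elsewhere. Then $\cL_KX=0$ and $XY=\Omega_z$. Thus $(K,P+X)\in\cV$, and at this point $E$ is replaced by $E-B\hh X$. But $(E-B\hh X)Y=0$ and $Y\neq0$, contradicting Lemma~\ref{lem:inj}(b).
\end{proof}

\section{Gradient Flow of the Bellman Error}
\label{sec:3}
For a triple $\xi=(K,P,Z)$ with $P,Z$ Hermitian, define
\begin{align*}
\Lambda(\xi)=-\tr M(P)+\tr\bigl(Z\,G(K,P)\bigr).
\end{align*}
This is a polynomial of degree three, with
\begin{align}
\nabla\Lambda=\bigl(2\Gamma EZ,\ \ \cL_K^\dagger Z-\tilde A-\tilde A\hh,\ \ G\bigr). \label{eq:gradL}
\end{align}
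For $\delta=(V,X,Y)$, its Hessian satisfies
\begin{align}
\langle\delta,\nabla^2\Lambda(\xi)\delta\rangle&=2q_Z(V,X)+2\tr\bigl(Y\,DG_\eta(V,X)\bigr), \label{eq:hessL}\\
q_Z(V,X)&:=\|B\hh X\|_F^2\notag\\
&\quad+\tr\bigl(Z(V\hh V-V\hh B\hh X-XBV)\bigr).\notag
\end{align}
We call $\xi$ \emph{critical} if $\nabla\Lambda(\xi)=0$. The gain of a critical triple may be resonant. Finally, let $\iota V=(V,0,0)$.

\begin{proposition}\label{prop:grad}
For $K\in\Ks$, let $Z_K$ solve $\cL_K^\dagger Z_K=\tilde A+\tilde A\hh$ at $P=P_K$, and put $\xi_K=(K,P_K,Z_K)$. Then
\begin{align}
\nabla e_K=2\Gamma EZ_K,\qquad \nabla\Lambda(\xi_K)=\iota\nabla e_K . \label{eq:grad}
\end{align}
Moreover, $\langle V,\nabla^2e_KV\rangle=2q_{Z_K}(V,X)$ for $(V,X)\in\cT_{(K,P_K)}$.
\end{proposition}
\begin{proof}
We have $e_K=\Lambda(\xi_K)$, and the last two components of \eqref{eq:gradL} vanish at $\xi_K$. The chain rule gives \eqref{eq:grad}. Now differentiate the second identity in \eqref{eq:grad} along $V$, pair it with the derivative of $\xi_K$, and use \eqref{eq:hessL}.
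\end{proof}

\begin{remark}
For real stabilizing gains, \eqref{eq:grad} is \cite[Proposition 1]{gmh}, whose matrix $X_K$ equals $-Z_K/2$. That derivation needs stability only because it represents $X_K$ by an integral.
\end{remark}

\subsection{Stationary Points}
\begin{theorem}\label{th:saddle}
Suppose only Assumption~\ref{as:1}. If $(K,P,Z)$ is critical and $E\ne0$, then $q_Z$ takes a negative value on $\cT_{(K,P)}$. In particular, at every stationary point of $e_K$ in $\Ks$ other than a Riccati gain, the Hessian has a negative eigenvalue.
\end{theorem}
\begin{proof}
Put $Y=Z-I_n$. From $EZ=0$ we get $A_KZ=\tilde AZ$, so criticality gives
\begin{align}
\tilde AY+Y\tilde A\hh=0,\qquad EYE\hh=-EE\hh\ne0. \label{eq:Y}
\end{align}
In the variables $F=V-B\hh X$ and $X$,
\begin{align*}
DG_\eta&=\tilde A\hh X+X\tilde A+E\hh F+F\hh E,\\
q_Z&=\tr(ZF\hh F)-\tr(YXSX).
\end{align*}
Suppose that $q_Z\ge0$ on $\cT_\eta$.

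\emph{Step 1: a frequency condition.} For real $\omega$ let $\Psi=E(i\omega I-\tilde A)^{-1}$. It exists by Lemma~\ref{lem:compact}, whose proof uses only Assumption~\ref{as:1}. Since $\Psi\tilde A=i\omega\Psi-E$, the pair $(F,X)=(\Theta\Psi,\Psi\hh\Theta\Psi)$ is tangent for every Hermitian $\Theta$. A zero of a semidefinite form is orthogonal, for that form, to every vector. Applying this to tangent vectors with $F=0$ gives the following property.

$(*)$ Every Hermitian $X$ with $\tilde A\hh X+X\tilde A=0$ has $\tr(YXSX)\le0$. If equality holds, then $\Psi(YXS+SXY)\Psi\hh=0$ for all $\omega$.

Let $O$ be the quotient map by the unobservable subspace of $(\tilde A,E)$, so that $O\tilde A=A_oO$ and $E=E_oO$. Taking $X=O\hh X_oO$ shows that $(*)$ and \eqref{eq:Y} pass to $(A_o,OB,E_o,OYO\hh)$. We may therefore assume that $(\tilde A,B,E)$ is controllable and observable.

\emph{Step 2: test matrices.} Let $\Pi_\lambda$ now denote the spectral projectors of $\tilde A$. Pick $\lambda$ with $\Pi_\lambda Y\ne0$, and let $\mu=-\bar\lambda\ne\lambda$. Put
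\begin{align*}
N_\lambda=(\tilde A-\lambda I)\Pi_\lambda,\qquad N_\mu=(\mu I-\tilde A)\Pi_\mu,
\end{align*}
with the convention $N_\lambda^0=\Pi_\lambda$, $N_\mu^0=\Pi_\mu$. By \eqref{eq:Y}, $N_\lambda^jY=Y(N_\mu^j)\hh$ for all $j\ge0$.

Let $r$ be maximal with $Y_1:=N_\lambda^rY\ne0$. Let $k\ge1$ be minimal with $N_\lambda^k=N_\mu^k=0$, and put $D_\lambda=N_\lambda^{k-1}$, $D_\mu=N_\mu^{k-1}$. For an arbitrary complex square matrix $C$ define
\begin{align*}
W_0=\sum_{j=0}^{k-1}(N_\mu^j)\hh\, C\,N_\lambda^{k-1-j},\qquad W=W_0N_\lambda^r .
\end{align*}
Telescoping gives $N_\mu\hh W_0=W_0N_\lambda$. Hence $W=(N_\mu^r)\hh W_0$ and $\tilde A\hh W+W\tilde A=0$. Because $N_\lambda Y_1=Y_1N_\mu\hh=0$,
\begin{align}
YW=Y_1CD_\lambda,\qquad WY=D_\mu\hh CY_1 . \label{eq:YW}
\end{align}

Take $X=W+W\hh$. Since $\Pi_\lambda Y\Pi_\lambda\hh=\Pi_\mu Y\Pi_\mu\hh=0$, we have $\tr(YXSX)=2\re\tr(SWYW)$. This changes sign when $C$ is replaced by $iC$, so by $(*)$ it vanishes for all $C$. The second part of $(*)$, applied to $C$ and $iC$, now yields
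\begin{align}
\Psi(YWS+SWY)\Psi\hh=0. \label{eq:freq}
\end{align}

\emph{Step 3: a sign contradiction.} We have $\Psi Y_1=EY_1/(i\omega-\lambda)$ and $Y_1\Psi\hh=-Y_1E\hh/(i\omega-\lambda)$. By \eqref{eq:YW} and \eqref{eq:freq},
\begin{align*}
(EY_1)\,C\,(D_\lambda S\Psi\hh)=(\Psi SD_\mu\hh)\,C\,(Y_1E\hh)
\end{align*}
for all $C$. The nonzero columns of $Y_1$ and of $Y_1\hh$ are eigenvectors of $\tilde A$. Observability thus gives $EY_1\ne0$ and $Y_1E\hh\ne0$. Letting $C$ run through the matrix units, we find a scalar $\zeta(\omega)$ with
\begin{align*}
D_\lambda S\Psi\hh=\zeta\,Y_1E\hh,\qquad \Psi SD_\mu\hh=\zeta\,EY_1 .
\end{align*}
Therefore $ED_\lambda S\Psi\hh=\Psi SD_\mu\hh E\hh$. As an identity of rational functions of $s=i\omega$, this is
\begin{align*}
ED_\lambda S(-sI-\tilde A\hh)^{-1}E\hh=E(sI-\tilde A)^{-1}SD_\mu\hh E\hh .
\end{align*}
Comparing the coefficients of $(s-\mu)^{-k}$ and taking traces gives
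\begin{align*}
(-1)^k\|ED_\lambda B\|_F^2=(-1)^{k-1}\|ED_\mu B\|_F^2 .
\end{align*}
So both sides vanish. Then $E\tilde A^jD_\lambda\tilde A^lB=\lambda^{j+l}ED_\lambda B=0$ for all $j,l$, and $D_\lambda=0$ by controllability and observability. Likewise $D_\mu=0$. This contradicts the choice of $k$ if $k>1$, and $\Pi_\lambda\neq0$ if $k=1$.

The last claim of the theorem follows from Proposition~\ref{prop:grad} and \eqref{eq:square}.
\end{proof}

\subsection{Convergence from Complex Gains}
By Lemma~\ref{lem:inj}, every compact subset of $\cV$ has a neighborhood in the space of pairs on which
\begin{align}
\|X\|&\le c\,(\|\cL_KX\|+\|B\hh X\|),\notag\\
\|Y\|&\le c\,(\|\cL_K^\dagger Y\|+\|EY\|). \label{eq:Zbound}
\end{align}
On $\cT_\eta$ we have $\|\cL_KX\|\le c\|V\|$. Young's inequality then shows that, for all $Z$ and all $(V,X)\in\cT_\eta$,
\begin{align}
q_Z(V,X)\ge c^{-1}\|X\|^2-c\,(1+\|Z\|^2)\|V\|^2 . \label{eq:garding}
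\end{align}
These bounds control a trajectory even as it approaches a resonant gain. Write $\xi(t)=(\eta(t),Z(t))=\xi_{K(t)}$.

\begin{lemma}\label{lem:apriori}
Along every trajectory, $\sup\|\dot K\|$, $\sup\|Z\|$ and $\int_0^T\|\dot\eta\|^2\,\mathrm dt$ are finite. They are bounded in terms of the plant and of upper bounds for $e_{K_0}$ and $\|\nabla e_{K_0}\|$. If $T<\infty$, then $\eta(t)$ converges to a point of $\cV$ whose gain $K(T)$ is resonant. If $T=\infty$, then $\xi(t)$ converges to a critical triple.
\end{lemma}
\begin{proof}
Let $\phi=\|\dot K\|^2=-\dot e$. Then $\int_0^T\phi\le e_{K_0}$, and $\eta(t)$ stays in a compact set by Lemma~\ref{lem:compact}. By \eqref{eq:Zbound} and Proposition~\ref{prop:grad}, $\|Z\|^2\le c(1+\phi)$ and $\dot\phi=-4q_Z(\dot K,\dot P)$. Thus \eqref{eq:garding} gives
\begin{align}
\dot\phi+c^{-1}\|\dot P\|^2\le c\,(1+\phi)\,\phi . \label{eq:phi}
\end{align}
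It follows that $\log(1+\phi(t))\le\log(1+\phi(0))+c\,e_{K_0}$. This bounds $\dot K$ and $Z$, and integrating \eqref{eq:phi} bounds $\int\|\dot P\|^2$.

If $T<\infty$, then $\dot\eta$ is integrable, so $\eta$ has a limit in $\cV$. Its gain is not in $\Ks$, by maximality of $T$.

Let $T=\infty$. From $\dot\phi\le c\phi$ and $\int\phi<\infty$ we get $\phi\to0$. The gradient of $e$ on the manifold $\cV$ has norm at most $\|\dot K\|$. With $e_\infty=\lim e$, inequality \eqref{eq:loj} gives $\|\dot K\|\le-c\frac{\mathrm d}{\mathrm dt}(e-e_\infty)^{1-\vartheta}$ for large $t$, unless the trajectory is constant. So $K(t)$ converges.

Every accumulation point of the bounded curve $\xi(t)$ is therefore critical, and all have the same gain $K$. Let $(0,X,Y)$ be the difference of two of them. By \eqref{eq:gradL}, $\cL_KX=0$ and $\cL_K^\dagger Y=-SX-XS$. Pairing the second equation with $X$ gives $B\hh X=0$, so $X=0$. Then $\cL_K^\dagger Y=0$ and $EY=0$, so $Y=0$.
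\end{proof}

The Hessian of $e_K$ may be unbounded near a resonant gain. We replace it by its resolvent, which extends smoothly.

\begin{lemma}\label{lem:two}
Fix $\eta_\circ\in\cV$ and a Hermitian $Z_\circ$. There are $\kappa>0$ and a ball around $\eta_\circ$ with the following properties.
\begin{enumerate}
\item[(a)] For $\eta$ in the ball, $b(V,X):=2q_{Z_\circ}(V,X)+\kappa\|V\|^2$ is at least $c^{-1}(\|V\|^2+\|X\|^2)$ on $\cT_\eta$, and $\mathcal A(\eta)=\nabla^2\Lambda(\eta,Z_\circ)+\kappa\iota\iota^\dagger$ is invertible. The smooth self-adjoint family $\cR(\eta)=\iota^\dagger\mathcal A(\eta)^{-1}\iota$ satisfies
\begin{align}
\langle f,\cR(\eta)f\rangle=\max_{0\ne(V,X)\in\cT_\eta}\frac{\langle f,V\rangle^2}{b(V,X)} . \label{eq:R}
\end{align}
\item[(b)] Consider two trajectories whose pairs $\eta$ lie in the ball. Let $(V,X,Y)$ be the difference of their triples and $(\bar\eta,\bar Z)$ the midpoint. Then $(V,X)\in\cT_{\bar\eta}$ and
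\begin{align}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|V\|^2&=-2q_{\bar Z}(V,X), \label{eq:energy}\\
\cR(\bar\eta)\dot V&=\kappa\cR(\bar\eta)V-V+\rho, \label{eq:resolvent}
\end{align}
where $\|\rho\|\le c\|\bar Z-Z_\circ\|(\|V\|+\|X\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For large $\kappa$, the lower bound follows from \eqref{eq:garding}. Suppose $\mathcal A(\eta)(V_f,X_f,Y_f)=\iota f$. The third component says $(V_f,X_f)\in\cT_\eta$. Pairing with $(V,X,0)$ shows that $(V_f,X_f)$ represents the functional $\langle f,V\rangle$ on $\cT_\eta$ in the inner product $b$. If $f=0$, then $(V_f,X_f)=0$, and $Y_f=0$ by \eqref{eq:Zbound}. So $\mathcal A(\eta)$ is invertible, and \eqref{eq:R} is the Cauchy--Schwarz inequality for $b$.

(b) The maps $G$ and $\nabla\Lambda$ are quadratic, so their increments equal their differentials at the midpoint exactly. Hence $(V,X)\in\cT_{\bar\eta}$ and, by \eqref{eq:grad},
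\begin{align*}
-\iota\dot V=\nabla^2\Lambda(\bar\eta,\bar Z)\,(V,X,Y).
\end{align*}
Pairing with $(V,X,Y)$ gives \eqref{eq:energy}. By \eqref{eq:hessL}, replacing $\bar Z$ by $Z_\circ$ changes the right side by at most $c\|\bar Z-Z_\circ\|(\|V\|+\|X\|)$. Applying $\iota^\dagger\mathcal A(\bar\eta)^{-1}$ gives \eqref{eq:resolvent}.
\end{proof}

By \eqref{eq:R}, the range of $\cR(\eta_\circ)$ is the image of $\cT_{\eta_\circ}$ under $(V,X)\mapsto V$. Consequently
\begin{align}
\dim\ker\cR(\eta_\circ)=\dim\ker\cL_{K_\circ}. \label{eq:ker}
\end{align}
In the next two proofs, the constants $c$ do not depend on the small parameter $\varepsilon$.

\begin{lemma}\label{lem:nocollision}
The set of $K_0\in\Ks$ with $T<\infty$ is null.
\end{lemma}
\begin{proof}
Fix an integer $j$ and a point $\eta_\circ\in\cV$ with $K_\circ\in\Sigma_\nu$. Apply Lemma~\ref{lem:two} with $Z_\circ=0$. Let $\mathcal B$ be the set of initial gains whose trajectories satisfy
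\begin{align*}
T\le\varepsilon,\qquad \|\eta(t)-\eta_\circ\|<\varepsilon,\qquad K(T)\in\Sigma_\nu,
\end{align*}
and for which the three quantities in Lemma~\ref{lem:apriori} are at most $j$.

Take two such trajectories $K,K'$ with $T\le T'$. By \eqref{eq:garding}, \eqref{eq:energy} and Gr\"onwall's inequality,
\begin{align*}
\sup_{t<T}\|V\|^2+\int_0^T\|X\|^2\,\mathrm dt\le c\|V(0)\|^2 .
\end{align*}
By \eqref{eq:resolvent}, the derivative of $\cR(\bar\eta)V$ has norm at most $c(1+\|\dot{\bar\eta}\|)\|V\|+c\|X\|$. Integrating and using Cauchy--Schwarz yields
\begin{align*}
\|\cR(\eta_\circ)V(0)\|\le c\|V(T)\|+c\sqrt\varepsilon\,\|V(0)\| .
\end{align*}
Let $\Pi$ be the orthogonal projector onto $\ker\cR(\eta_\circ)$. Then $\|V(0)\|\le\|\Pi V(0)\|+c\|\cR(\eta_\circ)V(0)\|$. Also $\|K'(T')-K'(T)\|\le j|T'-T|$. For small $\varepsilon=\varepsilon(\eta_\circ,j)$ we conclude that
\begin{align*}
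\|K_0'-K_0\|\le c\,\bigl(&\|K'(T')-K(T)\|+|T'-T|\\
&+\|\Pi(K_0'-K_0)\|\bigr).
\end{align*}
So $\mathcal B$ is a Lipschitz image of a subset of $\Sigma_\nu\times\mathbb R\times\ker\cR(\eta_\circ)$. By Lemma~\ref{lem:codim} and \eqref{eq:ker}, this product has dimension at most $(d-\nu-2)+1+\nu=d-1$. Thus $\mathcal B$ is null.

For each $(\nu,j)$, countably many of the open balls of radius $\varepsilon(\eta_\circ,j)$ cover the part of $\cV$ over $\Sigma_\nu$. By Lemma~\ref{lem:apriori}, every trajectory with $T<\infty$ lies in one of the corresponding sets $\mathcal B$ at some rational time. Each time-$t$ map of \eqref{eq:flow} is a diffeomorphism between open sets, so preimages of null sets are null.
\end{proof}

\begin{lemma}\label{lem:nosaddle}
The set of $K_0\in\Ks$ for which $T=\infty$ and $\xi(t)$ converges to a critical triple with $E\ne0$ is null.
\end{lemma}
\begin{proof}
Fix such a triple $\xi_\circ=(\eta_\circ,Z_\circ)$ and apply Lemma~\ref{lem:two}. By Theorem~\ref{th:saddle} and \eqref{eq:R}, the largest eigenvalue of $\cR(\eta_\circ)$ exceeds $1/\kappa$. Write it as $1/(\kappa-\theta)$ with $0<\theta<\kappa$. Choose $\theta'\in(0,\theta)$ so that all smaller eigenvalues lie below $1/(\kappa-\theta')$. Let $\Pi(\eta)$ be the spectral projector of $\cR(\eta)$ for the eigenvalues above $1/(\kappa-\theta')$. It is smooth near $\eta_\circ$.

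Let $\mathcal B$ be the set of initial gains with $T=\infty$, $\|\xi(t)-\xi_\circ\|<\varepsilon$ for all $t$, and $\int_0^\infty\|\dot\eta\|^2\le\varepsilon$. For two such trajectories put
\begin{align*}
u=\|\Pi(\bar\eta)V\|^2,\qquad w=\|V\|^2-u,\qquad h=u-w .
\end{align*}
We have $\cR\preceq\cR':=\Pi/(\kappa-\theta-c\varepsilon)+(I-\Pi)/(\kappa-\theta')$. Taking $f=(\cR')^{-1}V$ in \eqref{eq:R} gives
\begin{align}
b:=b(V,X)\ge(\kappa-\theta-c\varepsilon)u+(\kappa-\theta')w . \label{eq:b}
\end{align}
On the range of $\Pi$, the inverse of $\cR$ is $(\kappa-\theta)I+O(\varepsilon)$. Hence \eqref{eq:resolvent}, \eqref{eq:energy} and the lower bound in Lemma~\ref{lem:two}(a) yield
\begin{align*}
\dot u&\ge2\theta u-c\varepsilon b-c\|\dot{\bar\eta}\|\,\|V\|^2,\\
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|V\|^2&\le\kappa\|V\|^2-(1-c\varepsilon)b .
\end{align*}
Subtracting and then using \eqref{eq:b}, we get
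\begin{align*}
\tfrac12\dot h\ge\theta u-\theta'w-c\,(\varepsilon+\|\dot{\bar\eta}\|)\|V\|^2 .
\end{align*}
Put $\gamma=(\theta-\theta')/2$. For small $\varepsilon$, Young's inequality gives
\begin{align}
\dot h\ge(\theta+\theta')h+\bigl(\gamma-c\|\dot{\bar\eta}\|^2\bigr)\|V\|^2 . \label{eq:h}
\end{align}

Let $y(t)=\exp(-(\theta+\theta')t)\|V(t)\|^2$. Since $V$ is bounded, $I_y=\int_0^\infty y$ is finite. Since $\dot y\le2\kappa y$, we have $\sup y\le y(0)+2\kappa I_y$. Multiply \eqref{eq:h} by $\exp(-(\theta+\theta')t)$ and integrate over $[0,\infty)$. For small $\varepsilon$,
\begin{align*}
-h(0)\ge\gamma I_y-c\varepsilon\,(y(0)+I_y)\ge-\tfrac12\|V(0)\|^2 .
\end{align*}
This means $w(0)\ge\|V(0)\|^2/4$. Reducing $\varepsilon$ once more, we obtain $\|V(0)\|\le3\|(I-\Pi(\eta_\circ))V(0)\|$. Thus $\mathcal B$ is a Lipschitz image of a subset of a proper subspace, and it is null.

Countably many of the balls of radius $\varepsilon(\xi_\circ)$ cover all critical triples with $E\ne0$. By Lemma~\ref{lem:apriori}, a trajectory converging to one of them lies in one of the corresponding sets $\mathcal B$ at some integer time. We conclude as in Lemma~\ref{lem:nocollision}.
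\end{proof}

We can now state the main result, in the original variables.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the flow \eqref{eq:flow} has the following properties.
\begin{enumerate}
\item[(a)] The number of unstable poles is constant along every trajectory, including its limit.
\item[(b)] For almost every $K_0\in\mathbb C^{m\times n}$, the trajectory exists for all $t\ge0$ and converges to a Riccati gain $K_\infty$. Moreover,
\begin{align*}
\|K(t)-K_\infty\|_F\le C_{K_0}\exp\bigl(-2\beta\lambda_{\min}(R)\,t\bigr).
\end{align*}
\item[(c)] Each of the $2^n$ Riccati gains attracts an open set.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:compact} and~\ref{lem:apriori}. By Lemmas~\ref{lem:apriori}, \ref{lem:nocollision} and~\ref{lem:nosaddle}, almost every trajectory has $T=\infty$ and a limit in $\cV$ with $E=0$. By \eqref{eq:square}, its gain is a Riccati gain.

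At any point of $\cV$ with $E=0$, Lemma~\ref{lem:inj}(b) shows that $K\in\Ks$. There $\tilde A=A_K$ and $Z_K=I_n$, and all tangent vectors have $X=0$. Proposition~\ref{prop:grad} gives $\nabla^2e_KV=2\Gamma V$. The deviation $V$ from a Riccati gain therefore satisfies
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\|V\|_F\le\bigl(-2\lambda_{\min}(\Gamma)+c\|V\|_F\bigr)\|V\|_F
\end{align*}
locally. This proves (c) and shows that $\|V\|_F$ is integrable. Gr\"onwall's inequality then gives the rate in (b).
\end{proof}

\begin{remark}
The optimal gain follows from any Riccati gain by the classical reflection of poles, cf.~\cite{willems}. Let $M(P)=0$ and $w\hh\tilde A=\mu w\hh$ with $w\neq0$ and $\re\mu>0$. Substitution shows that
\begin{align*}
P+\frac{2\re\mu}{w\hh Sw}\,ww\hh
\end{align*}
solves the CARE, replaces the pole $\mu$ by $-\bar\mu$, and keeps the other poles. If $K_0$ has $k$ unstable poles, then $k$ such updates turn $K_\infty$ into $K^\star$. By part (a), the flow alone never stabilizes an unstable gain.
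\end{remark}

\subsection{Failure from Real Gains}
For a real gain, a mirror pair $\pm a$ on the real axis is one condition instead of two. The dimension count in Lemma~\ref{lem:nocollision} then breaks down, and so does its conclusion.

\begin{theorem}\label{th:real}
Fix $n\ge2$, $m\ge1$, $R$ and $\beta$, and consider real gains under Assumptions~\ref{as:1} and~\ref{as:2}.
\begin{enumerate}
\item[(a)] If no optimal pole is real, then $e_K$ is bounded away from zero on the nonempty, open and invariant set of real $K\in\Ks$ with an odd number of unstable poles.
\item[(b)] Among the triples $(A,B,Q)$ with $Q\succ0$ and a real optimal pole, there is an open and dense subset for which $T<\infty$ on a nonempty open set of real initial gains. The error has a positive limit along these trajectories.
\end{enumerate}
\end{theorem}
\begin{proof}
All matrices in this proof are real. The preceding constructions commute with conjugation and so restrict to real matrices.

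(a) The set is nonempty by pole placement, and it is open and invariant by Lemma~\ref{lem:compact}. If the infimum of $e_K$ on it were zero, that lemma would give a real Riccati gain with an odd number of unstable poles. One of them would be real, and its negative would be an optimal pole.

(b) \emph{Step 1: a resonant gain.} Let $-a$ be a real optimal pole. In an orthonormal basis starting with its eigenvector,
\begin{align*}
A_{K^\star}=\begin{bmatrix}-a&*\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},
\end{align*}
where $(A_2,B_2)$ is controllable. Choose $K_2$ so that $F_2=A_2-B_2K_2$ has the simple eigenvalue $a$ and all other eigenvalues equal to $-2a$. Solve $F_2^\top\Delta+\Delta F_2+K_2^\top K_2=0$. By \eqref{eq:square}, the matrices $K_\circ=K^\star+[0\ \ K_2]$ and $P=P^\star+\diag(0,\Delta)$ form a point of $\cV$.

We have $A_{K_\circ}=U\diag(a,-a,F_3)U^{-1}$, where $\pm a$ are simple and form the only mirror pair. Let $\Xi=v_1v_2^\top+v_2v_1^\top$, with $v_i$ the standard basis vectors. On symmetric matrices, the kernels of $\cL_{K_\circ}$ and $\cL_{K_\circ}^\dagger$ are spanned by
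\begin{align*}
X_\circ=U^{-\top}\Xi U^{-1},\qquad Y_\circ=U\Xi U^\top .
\end{align*}
Let $\ell(K)$ be the sum of the two eigenvalues of $A_K$ near $\pm a$. Near $K_\circ$, a real gain lies in $\Ks$ if and only if $\ell\ne0$. At $K_\circ$ we have $d\ell(V)=-\tr(V^\top B^\top X_\circ Y_\circ)$.

As $B^\top X_\circ\ne0$, there is a unique $P_\circ\in P+\mathbb RX_\circ$ such that $E_\circ=K_\circ-B^\top P_\circ$ satisfies $\tr(E_\circ^\top B^\top X_\circ)=0$. This is the solvability condition for
\begin{align*}
\cL_{K_\circ}^\dagger(Z_\circ-I_n)=BE_\circ+E_\circ^\top B^\top ,
\end{align*}
which determines $Z_\circ$ up to multiples of $Y_\circ$. By Lemma~\ref{lem:inj}(b), $g_\perp=2\Gamma E_\circ Y_\circ$ is nonzero. Fix $Z_\circ$ by requiring that $g=2\Gamma E_\circ Z_\circ$ be orthogonal to $g_\perp$, and define
\begin{align*}
\tau=d\ell(g).
\end{align*}
With $\xi_\circ=(K_\circ,P_\circ,Z_\circ)$ we have $\nabla\Lambda(\xi_\circ)=\iota g$. The $V$-components of $\cT_{\eta_\circ}$ form the orthogonal complement of $g_\perp$, which contains $g$.

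\emph{Step 2: $\tau\ne0$ forces collisions.} Apply Lemma~\ref{lem:two} at $\xi_\circ$, and choose $f$ with $\cR(\eta_\circ)f=g$. By the inverse function theorem, the equation
\begin{align*}
\nabla\Lambda(\xi)+\kappa\iota(K-K_\circ)=\iota(g+sf)
\end{align*}
defines a curve through $\xi_\circ$ with $\ell=s\tau+o(s)$. For small $s>0$ its points have the form $\xi_K$. Hence, for every small $t_0>0$, the open set
\begin{align*}
\{K_0\in\Ks:\ \tau\ell(K_0)>0,\ \|\xi_{K_0}-\xi_\circ\|<t_0^2\}
\end{align*}
of real gains is nonempty.

Suppose a trajectory from this set has $T>t_0$. By Lemma~\ref{lem:apriori}, uniformly on $[0,t_0]$,
\begin{align*}
K-K_\circ=O(t_0),\quad P-P_\circ=O(t_0^{1/2}),\quad Z=O(1).
\end{align*}
Then $\cL_{K_\circ}^\dagger(Z-Z_\circ)=O(t_0^{1/2})$, so $Z$ is within $O(t_0^{1/2})$ of $Z_\circ+\mathbb RY_\circ$. Thus $\dot K$ is within $O(t_0^{1/2})$ of $-g+\mathbb Rg_\perp$. On the other hand, expanding $\tr(Y_\circ G(K,P))=0$ at $\eta_\circ$ gives $\langle K-K_\circ,g_\perp\rangle=O(t_0^{3/2})$, since $G$ is affine in $P$. Together,
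\begin{align*}
K(t_0)&=K_\circ-t_0g+O(t_0^{3/2}),\\
\ell(K(t_0))&=-t_0\tau+O(t_0^{3/2}).
\end{align*}
For small $t_0$, the function $\ell$ therefore changes sign along the trajectory, which is impossible in $\Ks$. So $T\le t_0$. The limiting error is positive, because $E=0$ implies $K\in\Ks$.

\emph{Step 3: genericity.} The number $\tau$ is a rational function of the parameters $(U,a,F_3,B,E)$, where $E=K_\circ-B^\top P$. It is regular wherever $\pm a$ are simple and form the only mirror pair, $B^\top X_\circ\ne0$ and $E_\circ Y_\circ\ne0$. Evaluate it at $U=I$, $a=1$, $F_3=-2I$ and $E=B^\top=\varphi v_1^\top$, with $\varphi\in\mathbb R^m$ a unit vector. There
\begin{gather*}
E_\circ=E,\qquad B^\top X_\circ=EY_\circ=\varphi v_2^\top,\\
Z_\circ=I_n+v_1v_1^\top,\qquad \tau=-4\varphi^\top\Gamma\varphi\ne0 .
\end{gather*}
So $\tau\ne0$ on a dense set of parameters.

Perturb the parameters of Step~1 into this set and keep $P$. Put $F=U\diag(a,-a,F_3)U^{-1}$ and
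\begin{gather*}
K_\circ=E+B^\top P,\qquad A=F+BK_\circ,\\
Q=-F^\top P-PF-K_\circ^\top K_\circ .
\end{gather*}
These data are arbitrarily close to the given ones, so they satisfy the same open hypotheses. They have a resonant gain with $\tau\ne0$, which proves density.

Finally, $\tau\ne0$ implies that $d\ell$ does not vanish on $\cT_{\eta_\circ}$. Thus $(G,\ell)$ is a submersion at $\eta_\circ$, and its zero persists under small changes of the data. As $\tau$ varies continuously, the property is open.
\end{proof}

\section{Examples}
\label{sec:4}
\subsubsection*{The double integrator}
Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $B=[0\ \ 1]^\top$, $Q=I_2$ and $R=1$. The optimal poles are $(-\sqrt3\pm i)/2$. A real gain with $K_1<0$ has one unstable pole. With $s=-K_1-1/K_1\ge2$ and $K_2\neq0$, solving \eqref{eq:G} gives
\begin{align*}
4e_K=s^2-4+\Bigl(K_2+\frac{s-1}{K_2}\Bigr)^2\ge4 .
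\end{align*}
Equality holds exactly at $K=[-1\ \ \pm1]$. These are strict local minima over real gains, and no real trajectory in this half-plane solves the CARE. Along the complex line $K=[-1+it\ \ 1]$, however,
\begin{align*}
e_K=\frac{(2+t^2)^2+t^4(1+t^2)}{4(1+t^2)^2}=1-t^2+O(t^4),
\end{align*}
in agreement with Theorem~\ref{th:saddle}. By Theorem~\ref{th:main}, almost every complex gain with one unstable pole converges to one of the two Riccati gains $[\exp(\pm2\pi i/3)\ \ 0]$.

\subsubsection*{Stabilizability is not enough}
The two-state example of \cite[Sec.~IV]{gmh} is stabilizable but not controllable. After an orthogonal change of state and the scaling of the input, it reads
\begin{align*}
A=\begin{bmatrix}-1&-1\\0&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I_2,\quad R=1,
\end{align*}
with the distinct optimal poles $-\sqrt2$ and $-2$. For $p=P_{11}$, the first row of $G=0$ is
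\begin{align*}
(p+1)^2=2+|E_1|^2,\qquad (p+3)P_{12}+p=\bar E_1E_2 .
\end{align*}
Thus $p=-3$ forces $e=13/2$, and $p<-3$ forces $e>2$. The gain $K=[-3/2\ \ -13]\in\Ks$ has $p=-13/4$ and $e_K=49/16<13/2$. Every complex trajectory starting near it therefore keeps $p<-3$ and $e>2$. So controllability cannot be weakened to stabilizability in Theorem~\ref{th:main}.

\section{Conclusion}
\label{sec:5}
For controllable and detectable plants with distinct optimal poles, the gradient flow of the Bellman error solves the CARE from almost every complex gain and conserves the number of unstable poles. Complex gains make every non-Riccati stationary point a strict saddle, and they make the resonant set small enough for almost every trajectory to miss. Over real gains, the flow fails on an open set for generic plants with at least two states. We have not treated convergence for repeated optimal poles or for discrete step sizes, and we have not bounded the constant $C_{K_0}$.

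\end{document}
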